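# A Counting Proof of the Regret Bound for Bayesian Backdoor Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang & Zhou (2023) bounded the Bayesian regret of their causal bandit algorithms in terms of the horizon, the number of arms $K$, and the amount of observational data. Their proof estimates each arm's contribution separately and then maximizes over the allocation of pulls. We obtain the same bound, with the same constants, from one counting fact: if each time step is labeled with the current pull count of the chosen arm, then the $s$-th smallest label is at least $s/K$. The proof is self-contained and treats the upper confidence bound and Thompson sampling algorithms together. In a separate result, we determine how the constants depend on the interpretation of the variance assumption.

## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses among $K$ arms with unknown mean rewards. In the causal bandit problem of Lattimore et al. (2016), the arms are interventions on a common system, so passive observations can be informative about all of them at once.

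The Bayesian Backdoor Bandit (BBB) framework of Huang & Zhou (2023) converts $n_0$ such observations into a prior, without knowledge of the causal graph. Their main theoretical result, Proposition 1, bounds the Bayesian regret over $T$ steps. Its leading term is a multiple of $L_T\sqrt{\log T}$, where

$$
L_T:=\sqrt{KT+K^2(n_0-1)}-\sqrt{K^2(n_0-1)}=\frac12\int_0^T\frac{dx}{\sqrt{n_0-1+x/K}}. \tag{1}
$$

The integral form suggests charging the $s$-th step as though its arm had $n_0-1+s/K$ samples. This can fail in chronological order, but it holds for every sequence of arms once the steps are sorted by pull count. Our proof rests on this observation.

### 1.1 Related Work

Russo & Van Roy (2014) reduced the Bayesian regret of both upper confidence bound (UCB) algorithms and Thompson sampling (TS) to a sum of confidence widths. Inequality (2) below is their reduction, which we rederive. The widths are usually summed arm by arm, after which the random final counts are eliminated by the Cauchy–Schwarz inequality; see Slivkins (2019, Chapter 3). Huang & Zhou (2023) follow this route, and we know of no other published proof of their proposition.

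The closest other result is Lemma 1 of Kveton et al. (2021), which has the same difference of square roots for TS in Gaussian bandits. They compare the widths with those of a round-robin schedule, and their bound carries an additional term proportional to $K$. Our counting inequality expresses the same principle, that evenly spread pulls are the most costly. The device of sorting widths and bounding each by its rank comes from the eluder dimension analysis of Russo & Van Roy (2013).

Later bounds that exploit prior information include those of Cheung & Lyu (2024) for biased offline data, Zhao & Zhou (2025) for a frequentist backdoor adjustment algorithm, and Zhu et al. (2026) for linear-Gaussian TS. They concern other algorithms or models.

### 1.2 Our Contributions

We prove the bound of Huang & Zhou (2023), including its extension to TS, without invoking any earlier bandit result. Their leading term requires a partition of time by arm, $K$ integrals with random endpoints, and a Cauchy–Schwarz step to recombine them. We replace these with the pigeonhole principle and the single deterministic integral (1). Unlike a round-robin comparison, the argument needs no extremal schedule and no rounding of $T/K$, and it leaves no remainder term. The original proof is already elementary, so the saving is modest. It lies in this summation, and we claim no new probabilistic technique.

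The variance assumption of Huang & Zhou does not specify what its expectation conditions on. We use the interpretation that their proof requires. For completeness, we also prove the bound under the unconditional interpretation, for which a constant depending on $K$ is unavoidable. The main proof does not use this supplement.

Section 2 fixes notation, Section 3 presents the regret analysis, and Section 4 discusses its scope. Appendix A contains the proofs of the propositions.

## 2 Preliminaries

Let $\mathcal A$ be a set of $K$ arms. The mean rewards $\mu_a\in[-C,C]$ are functions of a causal model drawn from the prior. Let $a^*$ be an optimal arm, with ties broken by a fixed rule, and put $\mu^*=\mu_{a^*}$.

The history $\mathcal D[t]$ consists of $n_0\ge1$ observational samples together with the arms and outcomes of steps $1,\dots,t$. The arm $a_t$ is chosen using $\mathcal D[t-1]$ and possibly fresh independent randomness. Conditioning on $a_t$ in addition to $\mathcal D[t-1]$ therefore leaves the posterior unchanged. We write $n_a(t)$ for the number of pulls of $a$ through step $t$, and

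$$
m_a(t)=\mathrm E(\mu_a\mid\mathcal D[t]),\qquad \sigma_a^2(t)=\mathrm{Var}(\mu_a\mid\mathcal D[t]),\qquad R_T^B=\sum_{t=1}^T\mathrm E[\mu^*-\mu_{a_t}].
$$

A random subscript, as in $m_{a^*}(t)$, means that the quantity is computed for each fixed arm and then evaluated at the random arm.

As in the original analysis, the algorithms use the posterior of this joint distribution. For a constant $c>0$, BBB-UCB pulls an arm maximizing

$$
U_a(t)=m_a(t-1)+c\,\sigma_a(t-1)\sqrt{\log t},
$$

whereas BBB-TS draws $a_t$ from the posterior distribution of $a^*$ given $\mathcal D[t-1]$.

## 3 Regret Analysis

Put $p_t=P[\mu^*>U_{a^*}(t)]$. For either algorithm,

$$
\mathrm E[\mu^*]-2Cp_t\;\le\;\mathrm E[U_{a^*}(t)]\;\le\;\mathrm E[U_{a_t}(t)]\;=\;\mathrm E[\mu_{a_t}]+c\sqrt{\log t}\;\mathrm E[\sigma_{a_t}(t-1)]. \tag{2}
$$

The first inequality holds because $\mu^*\le C$ and $U_a(t)\ge-C$. The second holds for UCB by maximality. For TS it is an equality, since $a_t$ and $a^*$ have the same law given $\mathcal D[t-1]$. The last step follows by conditioning on $(\mathcal D[t-1],a_t)$.

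The two assumptions of Huang & Zhou control $\sigma_{a_t}(t-1)$ and $p_t$. Let $d_a$ be the number of candidate parent sets of the variable on which arm $a$ intervenes.

**Assumption 1.** *There are positive constants $c_1,c_2,\delta_a$ such that, for all $t\ge1$, $a\in\mathcal A$ and $n\ge0$ for which the conditioning event has positive probability,*

$$
\mathrm E\big[\sigma_a^2(t)\,\big|\,a_{t+1}=a,\ n_a(t)=n\big]\le v_a(n):=\frac{c_1^2}{n_0+n}+c_2^2d_ae^{-\delta_an}.
$$

Huang & Zhou write this as $\mathrm E[\sigma_a^2(t)]\le v_a(n_a(t))$, with a random right side. Their proof applies it while holding fixed the times at which $a$ is pulled, and we have made explicit the conditioning used there. Our formulation follows by averaging if the inequality holds conditionally on the sequence of arms, or if it holds pathwise.

**Assumption 2.** *There are constants $c_3>0$ and $b>1$ such that, for all $t\ge1$,*

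$$
P\Big\{\mu^*>m_{a^*}(t)+c\,\sigma_{a^*}(t)\sqrt{\log t}\ \Big|\ \mathcal D[t]\Big\}\le c_3t^{-b}.
$$

As in the original proof, the moments here are those that enter the index of arm $a^*$.

**Proposition 1** (Huang & Zhou, 2023, Proposition 1 and Remark 1). *If Assumptions 1 and 2 hold for BBB-UCB or BBB-TS, then for every $T\ge1$ that algorithm satisfies*

$$
R_T^B\le\left[c_4\Big(\sqrt{KT+K^2(n_0-1)}-\sqrt{K^2(n_0-1)}\Big)+c_5\sum_{a\in\mathcal A}\sqrt{d_a}\right]\sqrt{\log T}+c_6, \tag{3}
$$

*where, with $\delta=\min_a\delta_a$,*

$$
c_4=2cc_1,\qquad c_5=\frac{cc_2}{1-e^{-\delta/2}},\qquad c_6=2C\Big(1+c_3\sum_{t\ge1}t^{-b}\Big).
$$

**Remark 1.** Both regimes discussed by Huang & Zhou can be read from the integral in (1). Dropping $n_0-1$ from the denominator gives $L_T\le\sqrt{KT}$, the usual rate. For $n_0>1$, dropping $x/K$ gives $L_T\le T/(2\sqrt{n_0-1})$, which does not involve $K$.

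One might instead take the expectation in the original Assumption 1 to be unconditional. The next result covers that case.

**Proposition 2.** *Replace Assumption 1 by the condition that*

$$
\mathrm E[\sigma_a^2(t)]\le v_a(n_a(t))\quad\text{almost surely, for all }t\ge1\text{ and }a\in\mathcal A. \tag{4}
$$

*Then (3) holds with $c_4=2cc_1\sqrt K$ and the same $c_5,c_6$. Moreover, there are Bayesian bandits satisfying (4) and Assumption 2, with all constants in these conditions independent of $K$, for which (3) with fixed $c_5,c_6$ forces $c_4=\Omega(\sqrt{K/\log K})$.*

Thus the original constant $c_4=2cc_1$ cannot be deduced from the unconditional interpretation alone.

## 4 Discussion

The counting argument uses only that the confidence width decreases with the pull count. For any nonincreasing $g\ge0$ on $(0,\infty)$ and any sequence of arms, it gives $\sum_{t\le T}g(n_{a_t}(t))\le\int_0^Tg(x/K)\,dx$. Other rates of posterior contraction can therefore be handled in the same way.

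Like the original result, Proposition 1 is conditional on its two assumptions, which we have not verified for particular causal models. The TS statement concerns sampling from the joint posterior, as does the result of Russo & Van Roy on which Huang & Zhou rely. Neither argument covers sampling dependent arms independently from their marginal posteriors.

## A Proofs and Discussions

### A.1 The Regret Bound

*Proof of Proposition 1.* Let $j_t=n_{a_t}(t)$, so that step $t$ is the $j_t$-th pull of its arm. For $t\ge2$, Assumption 1 and Jensen's inequality given $(a_t,j_t)$ yield

$$
\mathrm E[\sigma_{a_t}(t-1)]\le\mathrm E\sqrt{v_{a_t}(j_t-1)}\le\mathrm E\left[\frac{c_1}{\sqrt{n_0-1+j_t}}+c_2\sqrt{d_{a_t}}\,e^{-\delta(j_t-1)/2}\right]. \tag{5}
$$

The pairs $(a_t,j_t)$, $1\le t\le T$, are distinct. Hence the exponential terms in (5) sum to at most $c_2\sum_a\sqrt{d_a}/(1-e^{-\delta/2})$, their sum over all possible pairs.

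Now sort the pairs so that $j_{(1)}\le\dots\le j_{(T)}$. The first $s$ of them lie in $\mathcal A\times\{1,\dots,j_{(s)}\}$, so $s\le Kj_{(s)}$. Since the integrand in (1) is decreasing,

$$
\sum_{t=1}^T\frac1{\sqrt{n_0-1+j_t}}\le\sum_{s=1}^T\frac1{\sqrt{n_0-1+s/K}}\le2L_T. \tag{6}
$$

Finally, sum (2) over $t$. The width term vanishes at $t=1$, so the widths contribute at most $(c_4L_T+c_5\sum_a\sqrt{d_a})\sqrt{\log T}$. Assumption 2 gives $p_t\le c_3(t-1)^{-b}$ for $t\ge2$, so $2C\sum_tp_t\le c_6$. This is (3). $\square$

### A.2 The Unconditional Interpretation

*Proof of Proposition 2.* **Upper bound.** Fix $a\in\mathcal A$ and $1\le j\le T$. The events $B_t=\{a_t=a,\ j_t=j\}$, $2\le t\le T$, are disjoint. Let $q_{a,j}$ be the probability of their union.

If $q_{a,j}>0$, let $r\ge2$ be the least index with $P(B_r)>0$. Then $n_a(r-1)=j-1$ with positive probability, so (4) gives $\mathrm E[\sigma_a^2(r-1)]\le v_a(j-1)$. For $t\ge r$, both $B_t$ and $m_a(r-1)$ are determined by $(\mathcal D[t-1],a_t)$. Since the posterior mean minimizes conditional squared error,

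$$
\sum_{t=r}^T\mathrm E[\sigma_a^2(t-1)\mathbb 1_{B_t}]\le\sum_{t=r}^T\mathrm E[(\mu_a-m_a(r-1))^2\mathbb 1_{B_t}]\le\mathrm E[\sigma_a^2(r-1)]\le v_a(j-1).
$$

Put $g_j=(n_0-1+j)^{-1/2}$. The Cauchy–Schwarz inequality and $q_{a,j}\le1$ give

$$
\sum_{t=2}^T\mathrm E[\sigma_a(t-1)\mathbb 1_{B_t}]\le\sqrt{q_{a,j}v_a(j-1)}\le c_1\sqrt{q_{a,j}}\,g_j+c_2\sqrt{d_a}\,e^{-\delta(j-1)/2},
$$

which also holds when $q_{a,j}=0$. Sum over $(a,j)$. The exponential terms are bounded as before. For the others, $\sqrt q\le\frac{\sqrt K}2(q+1/K)$ gives

$$
\sum_{a,j}\sqrt{q_{a,j}}\,g_j\le\frac{\sqrt K}2\left(\mathrm E\sum_{t=2}^Tg_{j_t}+\sum_{j=1}^Tg_j\right)\le2\sqrt K\,L_T.
$$

Here we applied (6) both to the actual sequence of arms and to a constant sequence. Summing (2) as before proves the upper bound.

**Lower bound.** We construct a general Bayesian bandit, which need not have a conjugate BBB prior. Let $K\ge2$ and $n_0=T=K^3$. Draw an arm $J$ uniformly and, independently, $\theta$ uniformly from $\{-1/K,1/K\}$. Set $\mu_J=\theta$ and $\mu_a=0$ for $a\ne J$. The observational data reveal only $J$. At each step, independently with probability $1/n_0$, the outcome reveals $\theta$ and pays $n_0\mu_{a_t}$. Otherwise it reveals nothing and pays zero. Then

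$$
\mathrm E[\sigma_a^2(t)]=\frac{(1-1/n_0)^t}{n_0}\le\frac{e^{-t/n_0}}{n_0}\le\frac1{n_0+t},
$$

so (4) holds with $c_1=c_2=d_a=\delta_a=1$, and we may take $C=1$. Also $|\mu_a-m_a(t)|=\sigma_a(t)$ for every arm, so Assumption 2 holds with $c=b=2$ and $c_3=1$.

Until $\theta$ is revealed, every policy incurs expected regret $1/(2K)$ per step. Hence

$$
R_T^B\ge\frac1{2K}\sum_{t=1}^T(1-1/n_0)^{t-1}\ge\frac{(1-e^{-1})K^2}2.
$$

By Remark 1, $L_T\le K^{3/2}$, so the right side of (3) is at most $(c_4K^{3/2}+c_5K)\sqrt{3\log K}+c_6$. With $c_5$ and $c_6$ fixed, this forces $c_4=\Omega(\sqrt{K/\log K})$. $\square$
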